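# A Covariance Cramér–Rao Inequality for Log-Concave Priors, and the Near-Optimality of Implicit Meta-Learning in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit MAML stores what it knows about a family of tasks in a quadratic regularizer. The Bayes-optimal learner uses the entire task distribution. We show that, for linear models with log-concave task distributions and bounded signal-to-noise ratio, the gap between them is a dimension-free factor.

Our main result is a Bayesian Cramér–Rao inequality that depends on the prior only through its covariance. For any log-concave prior with covariance $\Sigma$, and any experiment with Fisher information at most $J$ at every parameter, every estimator satisfies
$$\mathbb E\|\hat w-w\|_J^2\ge\operatorname{tr}\big[J(\Sigma^{-1}+CJ)^{-1}\big],$$
where $C$ is a universal constant.

We apply this to few-shot linear regression with Gaussian noise and task-independent inputs. With a matrix-valued regularizer, every stationary point of the population objective of implicit MAML is a global minimizer. Given $C(1+B)n$ examples, where $B$ is the signal-to-noise ratio, it is at least as accurate as the Bayes-optimal learner given $n$. The linear dependence on $B$ is necessary. For logistic regression with logits of bounded second moment, an explicit regularizer is within a dimension-free factor of the Bayes excess risk.

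## 1 Introduction

Learning from a few examples requires prior knowledge, and meta-learning methods differ in how they represent it. A black-box sequence model can in principle represent the whole task distribution and perform Bayesian inference with it. Optimization-based methods keep much less. MAML [2] keeps an initialization. Implicit MAML (iMAML), due to Rajeswaran, Finn, Kakade and Levine [1], keeps the center of a quadratic regularizer, and its authors suggest also learning a matrix-valued regularization strength.

This economy makes adaptation a well-posed optimization problem and makes meta-gradients cheap. However, the guarantee in [1] ends at a stationary point of the meta-objective. It leaves open whether that point is a good regularizer, and whether even the best regularizer can compete with an unrestricted learner. For linear regression with Gaussian tasks, the best regularizer is exactly Bayes-optimal. For other task distributions, nonlinear inference does better, and one might expect its advantage to grow with the dimension. Linear methods can indeed be far from optimal in the worst case over a convex set [14].

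We prove that the advantage is bounded independently of the dimension for every log-concave task distribution. This class contains the Gaussian and Laplace distributions and the uniform distribution on every convex body. Up to degenerate cases, it consists of all priors whose negative log-density is a convex regularizer.

First, we prove a general lower bound for Bayesian estimation (Theorem 1). Up to a constant factor in the amount of data, every log-concave prior is as hard as the Gaussian prior with the same covariance. There is no multiplicative loss in the risk. This matters in few-shot learning, where much of the task variance may remain unexplained and a learner that ignores its data can already be within a constant factor of optimal.

Second, we show that matrix-valued iMAML attains this bound in linear regression at every stationary point, up to a factor $O(1+B)$ in the number of examples (Theorem 2). Finally, we give a constant-factor comparison for logistic regression (Theorem 3).

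The meta-learning results concern well-specified models that are linear in the adapted parameters, inputs that are independent of the task, and the population meta-objective. The universal constant produced by our proof is very large.

## 2 Problem Formulation and Notations

We write $\|v\|_A^2=v^\top Av$, and $\|\cdot\|_F$ for the Frobenius norm. A distribution is *log-concave* if it has a density $e^{-\rho}$ on its affine hull, with $\rho$ convex and possibly infinite.

### 2.1 Few-Shot Supervised Learning

A task is a vector $w\in\mathbb R^d$ drawn from a distribution $\pi$ with mean $\bar w$ and covariance $\Sigma\succ0$. Inputs $x\in\mathbb R^d$ are drawn i.i.d., independently of $w$, with $S=\mathbb E xx^\top\succ0$. They may be arbitrary fixed features of the raw data. We consider two models.

- **Regression.** The label is $y=\langle w,x\rangle+\sigma\varepsilon$, with independent $\varepsilon\sim N(0,1)$ and $\sigma>0$. The risk of a prediction $\hat f$ is $\mathbb E(\hat f-\langle w,x\rangle)^2$.
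- **Classification.** The label $y\in\{0,1\}$ has mean $p=\varsigma(\langle w,x\rangle)$, where $\varsigma$ is the logistic function. The risk of a predicted probability $\hat p$ is its excess cross-entropy $\mathbb E\,\mathrm{KL}(p\,\|\,\hat p)$.

Risks are averaged over the task, its training set $\mathcal D$, and a fresh test input.

### 2.2 Matrix-Valued Regularization in the Inner Level

The meta-parameters are $\theta\in\mathbb R^d$ and $\Lambda\succ0$. The adapted parameters are
$$\phi=\arg\min_{\phi'}\ \hat{\mathcal L}(\phi')+\tfrac12\|\phi'-\theta\|_\Lambda^2. \tag{1}$$
Here $\hat{\mathcal L}$ is the sum over $\mathcal D$ of the losses $\frac12(\langle\phi',x\rangle-y)^2$, or of the logistic losses. The algorithm of [1] is the case $\Lambda=\lambda I$.

### 2.3 The Bi-Level Problem and the Bayes Benchmark

Let $F_n(\theta,\Lambda)$ be the risk of (1) with $n$ training examples. This is the outer objective.

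Let $\mathrm{Bayes}_n$ be the smallest risk of any learner that receives $n$ examples and knows $\pi$, the input distribution and the label model. No meta-learning method can achieve a smaller risk, whatever its architecture or number of meta-training tasks.

### 2.4 Information and the Gaussian Learning Curve

**Definition 1.** A family of distributions $(P_w)$, indexed by the support of $\pi$, has *information at most $J$* if
$$\int\big(\sqrt{dP_w}-\sqrt{dP_{w'}}\big)^2\le\tfrac14\|w-w'\|_J^2\qquad\text{for all }w,w'.$$

For a regular model on a convex set, this holds when the Fisher information is at most $J$ at every $w$. Such bounds add over conditionally independent observations, because squared Hellinger distance is subadditive. One regression example has information at most $S/\sigma^2$, and one classification example at most $S/4$.

Throughout, $Z$ and $Z'$ denote standard Gaussian vectors independent of everything else. The observation $w+Z/\sqrt t$ has information at most $tI$. We write $\mathrm{mmse}(t)$ for the least mean squared error in estimating $w$ from it. The best affine estimator, the Wiener filter, has error
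$$g(t)=\operatorname{tr}(\Sigma^{-1}+tI)^{-1}.$$
Thus $\mathrm{mmse}(t)\le g(t)$, with equality for Gaussian $\pi$.

## 3 The Near-Optimality of Implicit MAML

### 3.1 Meta-Gradients and Stationary Points

Learning $\Lambda$ requires no additional linear solve. For a test loss $\mathcal L$, put $v=(\nabla^2\hat{\mathcal L}(\phi)+\Lambda)^{-1}\nabla\mathcal L(\phi)$. Implicit differentiation of (1) gives the meta-gradient $\Lambda v$ in $\theta$, and the symmetric part of $-v(\phi-\theta)^\top$ in $\Lambda$.

The outer objective need not be convex. In regression, its stationary points are nevertheless optimal.

**Lemma 1.** (Stationary points are global minimizers) *In regression, for any $\pi$ with covariance $\Sigma\succ0$ and any $n\ge1$, the function $F_n$ is smooth and is minimized at $(\bar w,\sigma^2\Sigma^{-1})$. Its minimum $F_n^\star$ is the least risk of any predictor that is affine in the labels. On every compact set of meta-parameters there is a constant $c$, depending on the set and the problem, such that*
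$$F_n-F_n^\star\le c\,\|\nabla F_n\|.$$

### 3.2 Theory

It remains to compare $F^\star$ with the Bayes risk. Table 1 summarizes the answer.

| Regularizer | Task distribution | Examples needed to match $\mathrm{Bayes}_n$ |
|---|---|---|
| Matrix | Gaussian | $n$ (classical) |
| Scalar | Gaussian | can be $\Omega(d)$ for $n=1$ |
| Matrix | Arbitrary | can be $e^{\Omega(n)}$ |
| Matrix | **Log-concave (this work)** | at most $\lceil C(1+B)n\rceil$ |

*Table 1: Few-shot linear regression with signal-to-noise ratio $B$. The second and third rows hold with $B\le2$; see Section 4.*

Our main theorem applies to general statistical models.

**Theorem 1.** (Covariance Cramér–Rao inequality) *There is a universal constant $C\ge1$ with the following property. Let $w$ have a log-concave distribution on $\mathbb R^d$ with covariance $\Sigma\succ0$. Let the data be drawn from a family with information at most $J\succ0$. Then every estimator satisfies*
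$$\mathbb E\|\hat w-w\|_J^2\ \ge\ \operatorname{tr}\big[J(\Sigma^{-1}+CJ)^{-1}\big].$$
*If $J\preceq\frac14\Sigma^{-1}$, the inequality holds with $C=4$.*

The van Trees inequality [10] has the same form, with $C=1$ and the Fisher information of the prior in place of $\Sigma^{-1}$. That quantity is infinite for the uniform distribution on a convex body, so the classical bound is then zero. Theorem 1 is tight up to the value of $C$ for every log-concave prior, since it gives
$$g(Ct)\le\mathrm{mmse}(t)\le g(t)\qquad\text{for all }t>0.$$

For regression, we say that the *signal-to-noise ratio is at most $B$* if
$$\mathbb E\big[(x^\top\Sigma x)\,xx^\top\big]\preceq B\sigma^2S. \tag{2}$$
This holds if $x^\top\Sigma x\le B\sigma^2$ almost surely. For centered Gaussian inputs, it holds with $B=3\operatorname{tr}(\Sigma S)/\sigma^2$.

**Theorem 2.** (iMAML matches every learner) *In regression, suppose that $\pi$ is log-concave and that (2) holds. If $n\ge1$ and $m\ge C(1+B)n$, then every stationary point $(\theta,\Lambda)$ of $F_m$ satisfies*
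$$F_m(\theta,\Lambda)\le\mathrm{Bayes}_n.$$

**Theorem 3.** (Classification) *In classification, suppose that $\pi$ is log-concave and that $\mathbb E_w\langle w,x\rangle^2\le R^2$ for almost every $x$, where $R\ge1$. Then, for a universal constant $C'$ and all $n\ge1$,*
$$F_n(\bar w,\,8R^2\Sigma^{-1})\le e^{C'R}\,\mathrm{Bayes}_n.$$

The proofs are in the appendix. The difficulty in Theorem 1 is anisotropy. Directions of large prior variance are observed almost exactly, and they can reveal other directions nonlinearly, even when the two are uncorrelated.

We control this effect using the symmetry of mutual information. We reveal the weakly observed directions first, and bound how much they shrink the posterior volume of the strongly observed ones. This gives a form of the slicing theorem with an effective dimension in place of the ambient dimension (Lemma 4). From it we deduce that the error matrices of the Bayes estimator and the Wiener filter are close (Lemma 5).

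## 4 Examples and Discussion

Three regression examples show that the ingredients of Theorem 2 are needed.

**The factor $B$ is necessary.** Let $w$ be uniform on the triangle $\{|w_1|\le w_2\le1\}$. Its coordinates are uncorrelated, with variances $1/6$ and $1/18$. Moreover,
$$\mathbb E[w_2\mid w_1]=\tfrac12(1+|w_1|),\qquad \mathbb E\operatorname{Var}(w_2\mid w_1)=\tfrac1{24}.$$
For $B\ge40000$, put $\sigma^2=1/B$ and $q=400/B$. Let $x=e_2$ with probability $q$, and $x=e_1$ otherwise. Then (2) holds.

Consider a two-shot learner that outputs $(y,\frac12(1+|y|))$ if it sees an example $(e_1,y)$, and outputs $\bar w$ otherwise. Its risk is at most
$$\sigma^2+q/24+q^2/6\le q/20.$$
An affine learner gains nothing about $w_2$ unless it sees $e_2$. Hence $F_m^\star\ge q(1-q)^m/18\ge q(1-mq)/18$. Matching $\mathrm{Bayes}_2$ therefore requires $m\ge B/4000$.

**Log-concavity cannot be dropped.** Let $w$ be uniform on $\{\pm1\}$, with $x=1$ and $\sigma=1$. The sign of the mean label shows that $\mathrm{Bayes}_n\le2e^{-n/2}$. In contrast, $F_m^\star=1/(m+1)$.

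**A scalar regularizer is insufficient.** Let $x$ be uniform on $\{\pm1\}^d$ and $\sigma=1$. Let $\pi=N(0,\operatorname{diag}(1,\epsilon,\dots,\epsilon))$ with $\epsilon=1/(5d)$. The one-shot estimator $\frac12y\langle x,e_1\rangle e_1$ has risk at most $3/4$.

If $\Lambda=\lambda I$, then $\phi-\theta$ lies in the span of the $m$ training inputs. By symmetry, the projection $\Pi$ onto this span satisfies $\mathbb E\|\Pi e_1\|^2\le m/d$. The risk is therefore at least $\mathbb E\operatorname{tr}[(I-\Pi)\Sigma]\ge1-m/d$, and matching $\mathrm{Bayes}_1$ requires $m\ge d/4$.

## 5 Related Work

The Bayesian interpretation of gradient-based meta-learning appears in [4]. Finn and Levine [3] prove that MAML is universal when the network is sufficiently expressive. Our comparison instead keeps the model fixed and the inner problem convex. Guarantees for learned proximal centers, such as [5], bound the risk in terms of the spread of the tasks. Closest to our question, Konobeev, Kuzborskij and Szepesvári [6] establish the optimality of weighted biased regularization for Gaussian tasks. Global optimality in other meta-learning models is studied in [7, 8]. The segment argument behind Lemma 1 resembles the monotonicity of proper scoring rules along segments toward the truth [9].

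For Gaussian priors, $g$ is the learning-curve lower bound of Opper and Vivarelli [13]. Aras, Lee, Pananjady and Courtade [11] obtained Bayesian Cramér–Rao bounds for log-concave priors that avoid the prior's Fisher information. Their bounds are expressed through aggregate quantities such as entropy and total variance. A Poincaré constant $C_P$ gives the bound $\operatorname{tr}\Sigma/(1+tC_P)$; see [12] for the Gaussian channel. Since $C_P\ge\|\Sigma\|_{\rm op}$, even an optimal Poincaré estimate does not turn that bound into Theorem 1 when the spectrum is spread out. For i.i.d. priors such as the Laplace distribution, the limited benefit of sparse recovery was observed in [15].

For isotropic priors observed in Gaussian noise, Theorem 1 is essentially known. It follows from Guan's estimate [17] and the slicing theorem of Klartag and Lehec [18]. We use the slicing theorem in the entropy form of [19], together with Eldan's stochastic localization [16] and moment maps [20, 21].

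Lemma 2 and its proof are not new. They come from 2026 preprints of Chen and Klartag [22] and Letwin [23]. We cite those from memory and reproduce the argument in full. The new steps toward Theorem 1 are Lemmas 4 and 5 and the passage to general experiments. The upper bound in Theorem 3 uses standard leave-one-out and self-concordance arguments [27, 28].

## 6 Conclusion

For a log-concave prior, the covariance determines the Bayes error in Gaussian noise up to a constant rescaling of the noise level. In linear regression with bounded signal-to-noise ratio, matrix-valued iMAML therefore needs only a constant multiple of the examples that any other method needs. Two questions remain.

**Sharp constants.** We do not know the best constant in Theorem 1. We also do not know whether the factor $1+B$ can be removed for Gaussian inputs.

**Broader inner problems.** Theorem 1 allows nonlinear models, but our upper bounds do not. For classification, we exhibit a good regularizer without proving that meta-training finds one.

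## Appendix A. Preliminaries

Let $h$ denote differential entropy. For a random vector with a density, define
$$h_G(X)=\tfrac12\log\det(2\pi e\operatorname{Cov}X),\qquad \operatorname{Def}(X)=h_G(X)-h(X).$$
The deficit $\operatorname{Def}$ is nonnegative and invariant under invertible affine maps. We use the following published results.

**(F1) Log-concavity [25, 29].** Log-concavity is preserved by affine maps, independent products, and reweighting by a log-concave function. Log-concave vectors have all moments. A real log-concave variable satisfies $\mathbb E\xi^4\le c_4(\mathbb E\xi^2)^2$, with $c_4$ universal.

**(F2) Brascamp–Lieb inequality [25].** Let $\nu=e^{-\psi}dy$ be a probability measure, with $\psi$ smooth and $\nabla^2\psi\succ0$. For bounded smooth $f$,
$$\operatorname{Var}_\nu f\le\int\nabla f^\top(\nabla^2\psi)^{-1}\nabla f\,d\nu.$$
Also, a probability density of the form $e^{-s\|y\|^2/2}$ times a log-concave function has covariance at most $I/s$.

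**(F3) Slicing theorem [18, 19].** Every log-concave $U\in\mathbb R^k$ with a density satisfies $\operatorname{Def}(U)\le c_0k$, with $c_0$ universal.

**(F4) I-MMSE identity [24].** For square-integrable $W$,
$$h(W+Z)-h(Z)=\tfrac12\int_0^1\mathrm{mmse}_W(s)\,ds.$$

**(F5) Filtering equation [26, 16].** Suppose that $(U,W)$ has all moments. Let $Y_s$ be $sW$ plus an independent standard Brownian motion. The conditional law of $(U,W)$ given the path up to time $s$ is the prior reweighted by $\exp(\langle Y_s,w\rangle-s\|w\|^2/2)$. Write $\mathbb E_s$ for its expectation. There is a standard Brownian motion $\beta$ such that, for every polynomial $f(U,W)$,
$$d\,\mathbb E_sf=\langle\operatorname{Cov}_s(f,W),d\beta_s\rangle.$$

**(F6) Moment maps [20].** Let $e^{-\rho}$ be a centered probability density on a bounded open convex set. Suppose that $\rho$ is convex and smooth, and is bounded together with each of its derivatives. Then there is a smooth $\psi:\mathbb R^d\to\mathbb R$, with $\nabla^2\psi\succ0$ and $\nabla^2\psi$ bounded, such that $e^{-\psi}$ is a probability density and $\nabla\psi$ pushes it forward to $e^{-\rho}$. In particular,
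$$\log\det\nabla^2\psi=\rho(\nabla\psi)-\psi. \tag{3}$$

We also use two matrix facts. If $0\preceq A\preceq A'$, then $\|A\|_F\le\|A'\|_F$. If $A\succeq0$ has diagonal blocks $A_{11}$ and $A_{22}$, then
$$\|A\|_F\le\|A_{11}\|_F+\|A_{22}\|_F. \tag{4}$$
To see (4), write $A=GG^\top$ with row blocks $G_1,G_2$, and note that $\|A\|_F=\|G_1^\top G_1+G_2^\top G_2\|_F$.

## Appendix B. Review: The Moment-Map Bound

**Lemma 2.** (See [22, 23]) *Let $X\in\mathbb R^d$ be centered and log-concave, with possibly singular covariance $\Sigma$. Let $\Phi:\mathbb R^d\to\mathbb R^d$ be $C^1$, with $\Phi$ and its Jacobian $D\Phi$ of polynomial growth. Then*
$$\mathbb E\langle X,\Phi(X)\rangle\le\sqrt2\,\|\Sigma\|_F\,\big(\mathbb E\|D\Phi(X)\|_F^2\big)^{1/2}.$$
*If $X$ has a density, the same holds for every Lipschitz $\Phi$.*

*Proof.* The last assertion follows from the first by mollifying $\Phi$. For the first, add a small Gaussian to $X$, condition on a large ball, and recenter. Both sides converge under this approximation, so we may assume the hypotheses of (F6).

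Put $\nu=e^{-\psi}dy$, $H=\nabla^2\psi$, $H_a=\partial_aH$ and $|v|_*^2=v^\top H^{-1}v$. Integration by parts gives
$$\int H\,d\nu=\Sigma,\qquad \mathbb E\langle X,\Phi(X)\rangle=\int\operatorname{tr}\big[D\Phi(\nabla\psi)H\big]\,d\nu.$$
By Cauchy–Schwarz, it suffices to prove that $\int\|H\|_F^2\,d\nu\le2\|\Sigma\|_F^2$.

Differentiating (3) once shows that
$$\mathsf Lu:=e^{\psi}\operatorname{div}(e^{-\psi}H^{-1}\nabla u)=\operatorname{tr}(H^{-1}\nabla^2u)-\langle\nabla\rho(\nabla\psi),\nabla u\rangle.$$
Differentiating it twice gives, entrywise,
$$\mathsf LH=Q+H\,\nabla^2\rho(\nabla\psi)\,H-H,\qquad Q_{ab}=\operatorname{tr}(H^{-1}H_aH^{-1}H_b).$$

Let $u=\frac12\|H\|_F^2$ and $G=\sum_{a,b}|\nabla H_{ab}|_*^2$. At a given point, choose orthonormal coordinates in which $H=\operatorname{diag}(h_i)$. By symmetry of the third derivatives,
$$\operatorname{tr}(HQ)-G=\sum_{a,b,c}(\partial_{abc}\psi)^2\,\frac{h_a^2+h_b^2+h_c^2-h_ah_b-h_bh_c-h_ch_a}{3h_ah_bh_c}\ge0.$$
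Since $\rho$ is convex, it follows that
$$\mathsf Lu=\operatorname{tr}(H\,\mathsf LH)+G\ge2G-\|H\|_F^2. \tag{5}$$

To integrate (5), choose a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The function $\chi_r=\chi(\psi/r)$ has compact support. The function $\mathsf L\psi=d-\langle\nabla\rho(\nabla\psi),\nabla\psi\rangle$ is bounded, and
$$\int\chi_r\,\mathsf L\psi\,d\nu=\frac1r\int|\chi'(\psi/r)|\,|\nabla\psi|_*^2\,d\nu.$$
Hence $\int|\nabla\chi_r|_*^2\,d\nu=O(1/r)$.

Also, $|\nabla u|_*^2\le\|H\|_F^2G$, and $H$ is bounded. Multiplying (5) by $\chi_r^2$ and integrating by parts therefore gives
$$2\int\chi_r^2G\,d\nu\le\int\|H\|_F^2\,d\nu+O(r^{-1/2})\Big(\int\chi_r^2G\,d\nu\Big)^{1/2}.$$
Letting $r\to\infty$ yields $2\int G\,d\nu\le\int\|H\|_F^2\,d\nu$. On the other hand, applying (F2) to each entry of $H$ gives $\int\|H\|_F^2\,d\nu-\|\Sigma\|_F^2\le\int G\,d\nu$. These two inequalities prove the claim. ∎

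## Appendix C. Proof of Theorem 1

**Lemma 3.** (Weak observations) *Let $w$ be log-concave with covariance $A$, and let the data have information at most $tI$. Then every estimator satisfies*
$$\mathbb E\|\hat w-w\|^2\ge\operatorname{tr}A-2t\|A\|_F^2.$$

*Proof.* Center $w$ and work in its affine hull, so that it has a density. By truncation, we may assume that $\hat w$ is bounded. Put $\Phi(w)=\mathbb E[\hat w\mid w]$ and $s_i(w)=\mathbb E[\hat w_i^2\mid w]^{1/2}$. Definition 1 and Cauchy–Schwarz give
$$|\Phi_i(w)-\Phi_i(w')|\le\tfrac12\sqrt t\,\|w-w'\|\,\big(s_i(w)+s_i(w')\big).$$
The functions $s_i$ are bounded and continuous. Thus $\Phi$ is Lipschitz, and $\|\nabla\Phi_i\|^2\le ts_i^2$ almost everywhere on the support. Extend $\Phi$ to a Lipschitz map on the whole space.

With $e=\mathbb E\|\hat w\|^2$, Lemma 2 gives $\mathbb E\langle w,\hat w\rangle\le\sqrt{2te}\,\|A\|_F$. Therefore
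$$\mathbb E\|\hat w-w\|^2\ge\operatorname{tr}A-2\sqrt{2te}\,\|A\|_F+e\ge\operatorname{tr}A-2t\|A\|_F^2.\qquad∎$$

The next lemma extends (F3). The dimension of $W$ does not appear in its bound.

**Lemma 4.** (Slicing with an effective dimension) *Let $(U,W)$ be jointly log-concave, where $U\in\mathbb R^k$ has nonsingular covariance and $k\ge0$. Let $A$ be the covariance of the residual of $W$ after affine regression on $U$. Then, with $c_1=c_0+7$,*
$$\operatorname{Def}(U,W+Z)\le c_1\big(k+\|A\|_F^2\big).$$

*Proof.* Replacing $W$ by its residual preserves joint log-concavity and the deficit. We may thus assume that $W$ is uncorrelated with $U$ and has covariance $A$. Put $Y=W+Z$. Then
$$\operatorname{Def}(U,Y)=\operatorname{Def}(Y)+h_G(U)-h(U\mid Y). \tag{6}$$
By (F4) and Lemma 3, $h(Y)-h(Z)\ge\frac12\operatorname{tr}A-\frac12\|A\|_F^2$. Also, $h_G(Y)-h(Z)\le\frac12\operatorname{tr}A$. Hence
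$$\operatorname{Def}(Y)\le\tfrac12\|A\|_F^2. \tag{7}$$
This settles the case $k=0$.

For $k\ge1$, run the process of (F5) up to time $1$, so that $Y_1$ plays the role of $Y$. Put $A_s=\operatorname{Cov}_s(W)$ and $\Omega_s=\operatorname{Cov}_s(U)$. Every posterior is log-concave and equivalent to the prior, so $\Omega_s\succ0$. Since $d\,\mathbb E_sW=A_s\,d\beta_s$, the Itô isometry and Lemma 3 give
$$\int_0^1\mathbb E\|A_s\|_F^2\,ds=\operatorname{tr}A-\mathrm{mmse}_W(1)\le2\|A\|_F^2. \tag{8}$$

At time $s$, define
$$\tilde U=\Omega_s^{-1/2}(U-\mathbb E_sU),\qquad\tilde W=W-\mathbb E_sW,$$
$$N=\mathbb E_s[\tilde U\tilde W^\top],\qquad T_j=\mathbb E_s[\tilde W_j\tilde U\tilde U^\top],\qquad\tau^2=\sum_j\|T_j\|_F^2.$$
By (F5),
$$\Omega_s^{-1/2}\,d\Omega_s\,\Omega_s^{-1/2}=\sum_jT_j\,d\beta_{s,j}-NN^\top ds.$$
Itô's formula then gives
$$d\log\det\Omega_s=\sum_j\operatorname{tr}(T_j)\,d\beta_{s,j}-\big(\|N\|_F^2+\tfrac12\tau^2\big)\,ds. \tag{9}$$

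We bound the two drift terms. The matrix $N^\top N$ has rank at most $k$ and satisfies $N^\top N\preceq A_s$. Thus $\|N\|_F^2\le\sqrt k\,\|A_s\|_F$.

For $\tau$, fix $\alpha>0$. Apply Lemma 2 under the posterior to $X=(\alpha\tilde U,\tilde W)$, with
$$\Phi(u,w)=\big(0,\ (\alpha^{-2}u^\top T_ju)_j\big).$$
Here $\mathbb E_s\langle X,\Phi(X)\rangle=\tau^2$ and $\mathbb E_s\|D\Phi(X)\|_F^2=4\tau^2/\alpha^2$. Using (4), we obtain
$$\tau\le\frac{2\sqrt2}{\alpha}\big(\alpha^2\sqrt k+\|A_s\|_F\big).$$
Optimizing over $\alpha$ gives $\tau^2\le32\sqrt k\,\|A_s\|_F$. The drift in (9) is therefore at least $-17\sqrt k\,\|A_s\|_F$.

Take expectations in (9) along a localizing sequence of stopping times. We have $\log\det\Omega_s\le\sup_{r\le1}\mathbb E_r\|U\|^2$, and this upper bound is integrable by Doob's inequality. The reverse Fatou lemma and (8) now give
$$\mathbb E\log\det\Omega_1\ge\log\det\Omega_0-17\sqrt{2k}\,\|A\|_F.$$
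Applying (F3) to the law of $U$ given $Y$, we conclude that
$$h(U\mid Y)\ge h_G(U)-c_0k-13\sqrt k\,\|A\|_F.$$
Substitute this and (7) into (6), and use $2\sqrt k\,\|A\|_F\le k+\|A\|_F^2$. ∎

**Lemma 5.** (Bayes and Wiener error matrices) *Let $X$ be log-concave with covariance $\Sigma\succ0$, and let $Y=X+Z$. Put*
$$L=(\Sigma^{-1}+I)^{-1},\qquad M=\mathbb E\operatorname{Cov}(X\mid Y),\qquad\Gamma=I-L^{-1/2}ML^{-1/2}.$$
*There is a universal constant $c_2$ such that*
$$-\log\det(I-\Gamma)-\operatorname{tr}\Gamma\le c_2\|L\|_F^2.$$

*Proof.* Since $0\prec M\preceq L$, the eigenvalues $\gamma_i$ of $\Gamma$ lie in $[0,1)$.

Suppose that $(Y,V)$ has a log-concave density. Let $L_V$ and $M_V$ be the error covariances of the best affine and the best unrestricted predictors of $V$ from $Y$. Then
$$h_G(Y,V)=h_G(Y)+\tfrac12\log\det(2\pi eL_V),$$
$$h(Y,V)\le h_G(Y)+\tfrac12\log\det(2\pi eM_V).$$
Subtracting gives
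$$\tfrac12\log\frac{\det L_V}{\det M_V}\le\operatorname{Def}(Y,V). \tag{10}$$

Diagonalize $\Sigma$. Let the subscript $+$ select the $k$ coordinates of variance greater than $1$, and let $-$ select the others. The corresponding eigenvalues of $L$ exceed $1/2$ on the first group, so $k\le4\|L\|_F^2$. The residual of $X$ after affine regression on $Y_+$ has covariance $L_+\oplus\Sigma_-\preceq2L$. We now apply (10) twice.

*A bound on $\|\Gamma\|_F$.* Put $p=1/(64c_1)$ and
$$V=\sqrt p\,\Gamma^{1/2}L^{-1/2}X+Z'.$$
Then $L_V=I+p\Gamma$ and $M_V=I+p\Gamma-p\Gamma^2$. The left side of (10) equals
$$-\frac12\sum_i\log\Big(1-\frac{p\gamma_i^2}{1+p\gamma_i}\Big)\ge\frac p4\|\Gamma\|_F^2.$$
For the right side, apply Lemma 4 with $U=Y_+$, with $W=(X_-,\sqrt p\,\Gamma^{1/2}L^{-1/2}X)$, and with noise $(Z_-,Z')$. By (4), the residual covariance satisfies $\|A\|_F\le2\|L\|_F+2p\|\Gamma\|_F$. Hence
$$\frac p4\|\Gamma\|_F^2\le c_1\big(12\|L\|_F^2+8p^2\|\Gamma\|_F^2\big).$$
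Since $8c_1p^2=p/8$, this gives
$$\|\Gamma\|_F^2\le6144\,c_1^2\,\|L\|_F^2. \tag{11}$$

*Eigenvalues close to one.* Let $j\le4\|\Gamma\|_F^2$ be the number of eigenvalues $\gamma_i>1/2$. If $j\ge1$, let $V$ consist of the coordinates of $L^{-1/2}X$ along the corresponding eigenvectors. Then $L_V=I$ and $M_V=\operatorname{diag}(1-\gamma_i)$.

Apply Lemma 4 with $U=(Y_+,V)$, $W=X_-$ and noise $Z_-$. The residual covariance is at most $\Sigma_-$. By (10),
$$-\frac12\sum_{\gamma_i>1/2}\log(1-\gamma_i)\le c_1\big(8\|L\|_F^2+4\|\Gamma\|_F^2\big).$$
The remaining eigenvalues satisfy $-\log(1-\gamma_i)-\gamma_i\le\gamma_i^2$. Adding the two contributions and using (11) proves the lemma. ∎

**Proof of Theorem 1.** We treat Gaussian observations first, and then reduce general observations to them.

*Gaussian observations.* Keep the notation of Lemma 5, and let $\ell_i\in(0,1)$ be the eigenvalues of $L$. For $s>0$, apply the inequality $\log\det P\le\operatorname{tr}(P-I)$ to
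$$P=(I+sL)^{1/2}(I-\Gamma)(I+sL)^{1/2}.$$
Since $\operatorname{tr}[L(I-\Gamma)]=\operatorname{tr}M$, Lemma 5 gives
$$s\operatorname{tr}M\ge\sum_i\big[\log(1+s\ell_i)-c_2\ell_i^2\big]. \tag{12}$$

Let $\zeta(z)=\log(1+z)-z/(1+z)$. For $0<\ell\le1$,
$$\zeta(s\ell)=\ell^2\int_0^s\frac{v\,dv}{(1+v\ell)^2}\ge\ell^2\zeta(s).$$
Choose $s=e^{c_2+1}$, so that $\zeta(s)\ge c_2$. Then (12) yields
$$\operatorname{tr}M\ge\sum_i\frac{\ell_i}{1+s\ell_i}=\operatorname{tr}\big(\Sigma^{-1}+(1+s)I\big)^{-1}.$$
Put $C_1=1+s$. Applying this to $X=\sqrt t\,w$ gives
$$\mathrm{mmse}(t)\ge g(C_1t)\qquad\text{for all }t>0. \tag{13}$$

*General observations.* Replace $w$ by $J^{1/2}w$, so that $J=I$. For $0\le a\le1/4$, we have
$$a-2a^2\ge\frac a{1+4a}. \tag{14}$$
If $\Sigma\preceq I/4$, then Lemma 3 and (14) prove the theorem with $C=4$.

In general, give the estimator the additional observation $Y=w+Z/2$. Given $Y$, the law of $w$ is log-concave, and its covariance satisfies $A\preceq I/4$ by (F2). The original data still have the conditional distributions $P_w$. Applying Lemma 3 conditionally on $Y$, and then (14), gives
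$$\mathbb E\|\hat w-w\|^2\ge\mathbb E\operatorname{tr}(A^{-1}+4I)^{-1}.$$

The right side is the risk of a particular estimator. That estimator observes $Y$ and $Y'=w+Z'/2$, and applies to $Y'$ the Wiener filter of the posterior given $Y$. The average $(Y+Y')/2$ is sufficient for $w$ and has noise covariance $I/8$. The right side is therefore at least $\mathrm{mmse}(8)$. By (13), the theorem holds with $C=8C_1$. ∎

## Appendix D. Proofs of the Meta-Learning Results

**Proof of Lemma 1.** Let $\mathbf X$ be the design matrix and $K=\Lambda^{-1}$. For a test input $x$, put
$$N=I+\mathbf XK\mathbf X^\top,\qquad a=N^{-1}\mathbf XKx,\qquad\Delta=\theta-\bar w,\qquad b=\langle\Delta,x-\mathbf X^\top a\rangle.$$
The prediction of (1) is $\langle\theta,x\rangle+a^\top(y-\mathbf X\theta)$. Given $(\mathbf X,x)$, its risk is
$$b^2+\|x-\mathbf X^\top a\|_\Sigma^2+\sigma^2\|a\|^2.$$
The same formula holds for any affine predictor with weights $a$ and mean error $b$.

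Let stars denote values at $K^\star=\Sigma/\sigma^2$. Completing the square in $a$ proves the assertions about the minimum, and gives
$$F_n-F_n^\star=\mathbb E\big[b^2+\sigma^2\|a-a^\star\|_{N^\star}^2\big]. \tag{15}$$

Given $\mathbf X$, the risk is a polynomial in $\theta$, $\Lambda$ and $(\mathbf X^\top\mathbf X+\Lambda)^{-1}$, with coefficients independent of $\mathbf X$. Its derivatives are thus bounded uniformly in $\mathbf X$ on compact sets. Hence $F_n$ is smooth, and we may differentiate under the expectation.

Differentiate in the direction
$$\dot K=K^\star-K,\qquad\dot\theta=-\eta\Delta,\qquad\text{where }2\eta=1+\|\Delta\|_\Lambda^2/\sigma^2.$$
From $Na=\mathbf XKx$, we obtain
$$N\dot a=\mathbf X(K^\star-K)(x-\mathbf X^\top a)=N^\star(a^\star-a).$$
Also, $\dot b=-\eta b-\langle\Delta,\mathbf X^\top\dot a\rangle$, and $|\langle\Delta,\mathbf X^\top\dot a\rangle|\le\|\Delta\|_\Lambda\|\dot a\|_N$. The derivative of the integrand in (15) is therefore at most
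$$-2\eta b^2+2|b|\,\|\Delta\|_\Lambda\|\dot a\|_N-2\sigma^2\|\dot a\|_N^2\ \le\ -b^2-\sigma^2\|\dot a\|_N^2.$$

Choose $\gamma\in(0,1]$ with $\gamma K\preceq K^\star$. Then $\gamma N\preceq N^\star$, so $\|\dot a\|_N^2\ge\gamma\|a-a^\star\|_{N^\star}^2$. It follows that
$$\dot F_n\le-\gamma(F_n-F_n^\star).$$
On a compact set, the direction $(\dot\theta,\dot\Lambda)$ is bounded and one value of $\gamma$ works throughout. Cauchy–Schwarz completes the proof. ∎

For the remaining proofs, replace $(x,w)$ by $(S^{-1/2}x,S^{1/2}w)$, so that $S=I$. This preserves log-concavity, the hypotheses, the risks and the family (1).

**Proof of Theorem 2.** The Bayes prediction is $\langle\mathbb E[w\mid\mathcal D],x\rangle$, and $n$ examples have information at most $nI/\sigma^2$. Theorem 1 therefore gives
$$\mathrm{Bayes}_n\ge g(Cn/\sigma^2).$$

For the upper bound, write
$$u=\frac1m\sum_{i=1}^mx_i\big(y_i-\langle\bar w,x_i\rangle\big)=w-\bar w+e.$$
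Here $\mathbb E[e\mid w]=0$. By (2), $\operatorname{Cov}(e)\preceq I/t$, where $t=m/((1+B)\sigma^2)$. The estimator $\bar w+\Sigma(\Sigma+I/t)^{-1}u$ is affine in the labels and has risk at most $g(t)$.

By Lemma 1, every stationary point of $F_m$ has risk $F_m^\star\le g(t)$. Since $t\ge Cn/\sigma^2$ and $g$ is decreasing, the result follows. ∎

**Proof of Theorem 3.** We show that $F_n\le16R^2g(n)$ for the stated meta-parameters, and that $\mathrm{Bayes}_n\ge e^{-O(R)}g(n)$.

*Upper bound.* Let $\phi$ solve (1), and let $\phi_+$ be the solution after the test example $(x,y)$ is added to the training set. Write $\ell$ for the loss on this example. Conditionally on $w$, exchangeability and the optimality of $\phi_+$ give
$$\mathbb E[\ell(\phi_+)-\ell(w)\mid w]\le\min_u\Big\{\tfrac18\|u-w\|^2+\frac{4R^2}{n+1}\|u-\bar w\|_{\Sigma^{-1}}^2\Big\},$$
where we used $\varsigma'\le1/4$. The minimum is at most $4R^2\|w-\bar w\|^2_{(I+n\Sigma)^{-1}}$. Thus
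$$\mathbb E[\ell(\phi_+)-\ell(w)]\le4R^2g(n). \tag{16}$$

To compare $\phi$ with $\phi_+$, use parameter coordinates in which $\Lambda=I$. The features become $z=\Lambda^{-1/2}x$, with $\|z\|^2\le\epsilon:=1/8$. By strong convexity, $\|\phi-\phi_+\|\le\sqrt\epsilon$. Every logit therefore varies by at most $\epsilon$ along the segment between the two solutions. Since $\log\varsigma'$ is 1-Lipschitz, every curvature varies by a factor of at most $e^\epsilon$.

Let $H$ and $H_+$ be the Hessians of the two inner objectives at their minimizers. Let $\hat p$ and $p_+$ be the two predictions at $x$. The gradient of the enlarged objective at $\phi$ is $(\hat p-y)z$, and its Hessian along the segment is at least $e^{-\epsilon}H$. Convexity of $\ell$ gives
$$\ell(\phi)-\ell(\phi_+)\le e^\epsilon(\hat p-y)^2\,z^\top H^{-1}z.$$

Apply $a\le2b+2(\sqrt a-\sqrt b)^2$ to the pairs $(p,\hat p)$ and $(1-p,1-\hat p)$. Since squared Hellinger distance is at most KL divergence,
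$$\mathbb E_y(\hat p-y)^2\le2\hat p(1-\hat p)+2\,\mathrm{KL}(p\,\|\,\hat p).$$
Neither $H$ nor $\hat p$ depends on $y$. Moreover,
$$z^\top H^{-1}z\le\epsilon,\qquad\hat p(1-\hat p)\le e^\epsilon p_+(1-p_+),\qquad H_+\preceq e^\epsilon H+\tfrac14zz^\top\preceq e^{2\epsilon}H.$$
It follows that
$$\mathbb E[\ell(\phi)-\ell(\phi_+)]\le2e^{4\epsilon}\,\mathbb E\big[p_+(1-p_+)\,z^\top H_+^{-1}z\big]+2\epsilon e^\epsilon F_n.$$

By exchangeability, the expectation on the right equals $\frac1{n+1}\mathbb E\operatorname{tr}(I-H_+^{-1})$. Since $\mathbb EH_+\preceq I+(n+1)\Sigma/(32R^2)$, Jensen's inequality bounds it by $g(n)$. Adding (16) gives
$$F_n\le4R^2g(n)+4g(n)+\tfrac12F_n.$$
The risk $F_n$ is finite because the predicted logits are bounded. Hence $F_n\le16R^2g(n)$.

*Lower bound.* Fix any learner $\hat p$ with risk $\mathcal E$. Let $\tilde w$ be the Wiener estimate from an additional observation $Y=w+Z/\sqrt n$. Put
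$$f=\langle w,x\rangle,\qquad\tilde f=\langle\tilde w,x\rangle,\qquad\xi=f-\tilde f.$$
Then $\mathbb E\xi^2=g(n)$ and $\mathbb E[\tilde f^2\mid x]\le R^2$. Given $x$, the variable $\xi$ is log-concave.

For $T>0$, define an estimate $\hat f$ as follows. If $|\tilde f|>T$, set $\hat f=\tilde f$. Otherwise, set $\hat f$ equal to $\varsigma^{-1}(\hat p)$ clipped to $[-2T,2T]$. The pair $(\mathcal D,Y)$ has information at most $2nI$, and the best predictor of $f$ from it is $\langle\mathbb E[w\mid\mathcal D,Y],x\rangle$. Theorem 1 gives
$$\mathbb E(\hat f-f)^2\ge g(2Cn)\ge\frac{g(n)}{2C}.$$

Consider the event that $|\tilde f|>T$ or $|f|>2T$. Given $x$, it has probability at most $2R^2/T^2$. On this event, $|\hat f-f|\le4|\xi|$. Off it, $|\hat f-f|\le4e^{2T}|\hat p-p|$, because $\varsigma'\ge e^{-2T}/4$ on $[-2T,2T]$. Cauchy–Schwarz, (F1) and Pinsker's inequality give
$$\frac{g(n)}{2C}\le16\sqrt{2c_4}\,\frac RT\,g(n)+8e^{4T}\mathcal E.$$
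Taking $T=64\sqrt{2c_4}\,CR$ yields $\mathcal E\ge e^{-4T}g(n)/(32C)$. Together with the upper bound and $R\ge1$, this proves the theorem. ∎
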